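# Attraction to saddle points in SAV-based optimization with a truncated Nyström Hessian approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström-enhanced relaxed scalar auxiliary variable method (N-RSAV) preconditions the gradient with $m$ random columns of the $d\times d$ Hessian, after removing the negative eigenvalues of the sampled block. We ask whether this truncation can make a strict saddle point attract an open set. It can, even though the gradients are exact, the objective decreases monotonically, and the step size is arbitrarily small. For $7\le m\le d-2$, we construct a nondegenerate saddle to which the iterates converge linearly from an open set, for *every* sequence of sampled columns. Truncating at a positive tolerance allows the same failure for all $2\le m\le d-1$. For every $m\le d-2$, we also give a single locally quartic objective that traps the method with high probability at all small step sizes. These results and a complementary avoidance theorem show that, for $d\ge14$, N-RSAV is guaranteed to avoid strict saddles if and only if $m=d$. Replacing the truncation by a Lipschitz spectral filter restores avoidance for every rank at no additional cost.

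## 1. Introduction

This paper concerns the problem
$$
\min_{\theta\in\mathbb R^d}f(\theta),
$$
where $f$ is smooth, bounded below, and possibly nonconvex. A stationary point at which the Hessian has a negative eigenvalue is called a *strict saddle*. It is *nondegenerate* if the Hessian is also invertible. Gradient descent with a small step size converges to strict saddles only from a set of initial points of measure zero [7].

The scalar auxiliary variable (SAV) approach [16] and its relaxed form, RSAV, yield optimization methods that dissipate a modified energy for any positive semidefinite choice of a linear operator [9]. Sagawa, Furihata, and Miyatake [15] take this operator to be a Nyström approximation of the Hessian; see [17] for an earlier Nyström-based optimizer. Their method, N-RSAV, makes the approximation positive semidefinite by removing the negative eigenvalues of the sampled block before inverting it. Their guarantees for N-RSAV assume convexity. For nonconvex problems, they caution that the loss of negative curvature information may cause stagnation near saddles [15, §3.3].

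We ask whether the truncation can do more than delay the escape. *Can a strict saddle capture the iterates forever from an open set, even though fresh columns are drawn at every step?*

The closest results suggest that it cannot. Avoidance of strict saddles is known for randomized coordinate descent under nondegeneracy assumptions [2, 3], for a stabilized line search [10], and for non-autonomous iterations whose linearizations preserve a common splitting [11]. Familiar examples of attraction involve Newton steps that need not descend [4], constraints [13], or gradient noise [19], none of which is present here. The Nyström method is known to be unstable for indefinite matrices [1, 12], but those works study approximation error. To our knowledge, the effect of the truncation on the limits of an optimizer has not been determined.

We prove the following results.

- A nondegenerate saddle can attract an open set for every sequence of samples (Theorem 3.2). Thus no column selection rule can remove the failure. Neither can a positive truncation tolerance.
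- For every $1\le m\le d-2$, one locally quartic objective traps N-RSAV with high probability at all small step sizes (Theorem 4.1).
- Strict saddles near which the operator is Lipschitz continuous are avoided, even if they are degenerate or nonisolated (Theorem 5.1). This gives a simple repair and, for $d\ge14$, determines exactly which ranks guarantee avoidance for the original method.

Section 2 recalls the method. Sections 3 and 4 construct the attracting saddles, Section 5 proves avoidance, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the Loewner order, and $e_i$ for the coordinate vectors. An *index set* is a subset $S\subset\{1,\dots,d\}$ with $m$ elements. Vectors indexed by $S$ are extended by zeros to $\mathbb R^d$. A prime denotes the value after one iteration.

## 2. Preliminaries: the N-RSAV method

### 2.1. RSAV scheme and Nyström operator

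Fix $C\in\mathbb R$ and $\eta\in(0,1)$. We call $f$ *admissible* if $f\in C^3(\mathbb R^d)$, $\nabla f$ is $L$-Lipschitz, and $\inf f+C>0$. For a step size $\tau>0$ and operators $\mathcal L_n\succeq0$, put
$$
F_n=f(\theta_n)+C,\qquad P_n=(I+\tau\mathcal L_n)^{-1},\qquad
\alpha_n=\Big(1+\frac{\tau\nabla f(\theta_n)^\top P_n\nabla f(\theta_n)}{2F_n}\Big)^{-1}.
$$
Starting from $r_0=\sqrt{F_0}$, the RSAV scheme is
$$
\tilde r_{n+1}=\alpha_nr_n,\qquad
\theta_{n+1}=\theta_n-\frac{\tau\tilde r_{n+1}}{\sqrt{F_n}}P_n\nabla f(\theta_n),\qquad
r_{n+1}=\xi_n\tilde r_{n+1}+(1-\xi_n)\sqrt{F_{n+1}}.
$$
Here $\xi_n$ is the smallest number in $[0,1]$ such that
$$
r_{n+1}^2\le\tilde r_{n+1}^2+(\tilde r_{n+1}-r_n)^2+\eta G_n,\qquad G_n=2\tilde r_{n+1}(r_n-\tilde r_{n+1}).
$$
Our results also hold if the term $(\tilde r_{n+1}-r_n)^2$ is omitted.

Let $V_S(\theta)$ consist of the columns of $\nabla^2f(\theta)$ indexed by $S$. Let $W_S(\theta)$ be the corresponding principal submatrix, with eigenvalues $\mu_i$ and orthonormal eigenvectors $v_i$. For a *filter* $\varphi:\mathbb R\to[0,\infty)$, define
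$$
\tilde H_S(\theta)=V_S\,\varphi(W_S)\,V_S^\top=\sum_{i=1}^m\varphi(\mu_i)\,(\nabla^2f(\theta)v_i)(\nabla^2f(\theta)v_i)^\top. \tag{2.1}
$$
Truncation with tolerance $\sigma\ge0$ is the filter
$$
\varphi_\sigma(\mu)=\begin{cases}1/\mu&(\mu>\sigma),\\0&(\mu\le\sigma).\end{cases}
$$
N-RSAV uses $\varphi_0$ and $\mathcal L_n=\tilde H_{S_n}(\theta_n)$, with independent uniform index sets $S_n$. A positive $\sigma$ corresponds to a pseudoinverse with an absolute tolerance.

### 2.2. Reduction for small step sizes

**Lemma 2.1.** *If $f$ is admissible and $\tau L\le2\eta$, then $r_n=\sqrt{F_n}$ and $f(\theta_{n+1})\le f(\theta_n)$ for all $n$.*

*Proof.* Suppose that $r_n^2=F_n$. Then $G_n=2\alpha_n(1-\alpha_n)F_n$, and $P_n^2\preceq P_n$ gives
$$
\nabla f(\theta_n)^\top(\theta_{n+1}-\theta_n)=-2(1-\alpha_n)F_n,\qquad\|\theta_{n+1}-\theta_n\|^2\le\tau G_n.
$$
By smoothness, $F_{n+1}\le(2\alpha_n-1)F_n+\eta G_n\le F_n$. Since $2\alpha_n-1\le\alpha_n^2$, we also have $F_{n+1}\le\tilde r_{n+1}^2+\eta G_n$. Hence $\xi_n=0$, and induction applies. ∎

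We assume $\tau L\le2\eta$ from now on. The method is then $\theta_{n+1}=T_{S_n}(\theta_n)$, where
$$
T_S(\theta)=\theta-\tau\alpha_SP_S\nabla f,\qquad P_S=(I+\tau\tilde H_S)^{-1},\qquad
\alpha_S=\Big(1+\frac{\tau\nabla f^\top P_S\nabla f}{2(f+C)}\Big)^{-1}. \tag{2.2}
$$
This is a preconditioned form of the step of Orvieto and Xiao [14].

*Remark 2.2.* The adaptive variant AN-RSAV of [15] reuses its operator only if the deviation $|r_n/\sqrt{F_n}-1|$ is strictly smaller than a multiple of its previous value. By Lemma 2.1, the deviation is always zero. In exact arithmetic, our results therefore apply to AN-RSAV as well.

Our examples are polynomials near the origin. Fix a smooth compactly supported function $\varrho$ with values in $[0,1]$ that equals $1$ on the unit ball. The *completion* of a polynomial $p$ is
$$
f=\varrho p+(1-\varrho)\|\theta\|^2+\text{const},
$$
with the constant chosen so that $f+C\ge1$. It is smooth, coercive, and admissible. Both $L$ and the constant can be chosen uniformly when the degree and coefficients of $p$ are bounded.

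## 3. Saddles that attract for every sequence of samples

Suppose that an eigenvalue of $W_S$ equals $\sigma$ at a saddle. The third derivatives of $f$ then decide at which nearby points this eigenvalue is retained. We arrange for it to be retained just when its contribution pushes the iterate back toward the stable direction. Stabilization by switching is a classical idea in control [18]. Here a single function must produce the correct switch for all $\binom dm$ samples.

### 3.1. A general trapping criterion

Fix the filter $\varphi_\sigma$. We impose four conditions on a symmetric matrix $H$.

**(A1)** $H$ has simple eigenvalues $-\gamma<0<\lambda$, with unit eigenvectors $u$ and $w$, respectively. Its other eigenvalues are at least $\lambda+\nu$, where $\nu>0$.

**(A2)** For every $S$, the smallest eigenvalue of the principal submatrix $H_{SS}$ is simple and equals $\sigma$.

Let $v_S$ be a corresponding unit eigenvector. Let $N_S$ be the operator (2.1) formed from $H$, to which $v_S$ does not contribute. Put
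$$
\Delta=\lambda+\gamma,\qquad h_S=Hv_S,\qquad b_S=u^\top N_Sw,\qquad c_S=\frac{(u^\top h_S)(w^\top h_S)}{\|h_S\|^2}.
$$

**(A3)** The index sets form two nonempty classes, $+$ and $-$, on each of which $u^\top v_S$, $w^\top v_S$, $b_S$, and $c_S$ are constant. Moreover, $c_+>0>c_-$ and $B:=b_--b_+>0$.

**(A4)** If $\sigma=0$, then $\Delta|c_\pm|<B$. If $\sigma>0$, then $\|h_S\|^2|c_S|>\sigma B$ for every $S$.

**Lemma 3.1.** *Assume (A1)–(A4). There is $c_0>0$ such that, for every sufficiently small $\bar\tau>0$, there is a cubic form $q$ with the following property. Let $f$ be the completion of $\frac12\theta^\top H\theta+q(\theta)$, and let $\bar\tau\le\tau\le(1+c_0)\bar\tau$. Then there is a nonempty open set $\Omega$ such that*
$$
\|\theta_n\|\le2(1-c_0\tau)^n\|\theta_0\| \tag{3.1}
$$
*for every $\theta_0\in\Omega$ and every sequence $(S_n)$. The coefficients of $q$ are bounded independently of $\bar\tau$.*

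*Proof.* Step 1 defines $\Omega$ and $q$. Step 2 determines when the smallest eigenvalue is retained. Steps 3 and 4 show that the two resulting kinds of iteration preserve $\Omega$.

**Step 1.** On the half-space $w^\top\theta>0$, introduce coordinates $(s,z,y)$ by
$$
\theta=s\{w+\tau\zeta(z)u+\tau y\},\qquad\zeta(z)=\frac\lambda\Delta(Bz-b_-),\qquad y\perp u,w.
$$
Put $j_\pm=\Delta c_\pm/B$. Choose $\varepsilon\in(0,1/10)$, requiring $|j_\pm|\le1-9\varepsilon$ if $\sigma=0$. This is possible by (A4).

Let $\mathcal N$ be the finite set consisting of the matrices $N_S$ and, if $\sigma>0$, the matrices $N_S+h_Sh_S^\top/\sigma$. For $N\in\mathcal N$, put $z_N=(b_--u^\top Nw)/B$. Choose $M$ to bound all the numbers $\lambda\|N\|$ and $\Delta(1+|z_N|)$, and define
$$
K=\frac{2\lambda}{\varepsilon\min|j_\pm|},\qquad R=\frac K4+\frac{M+KM+1}\nu,\qquad\Phi=\|y\|+K\big(z-\tfrac12\big)^2.
$$
The trapping region is
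$$
\Omega=\{0<s<\tau^2,\ \ \varepsilon<z<1-\varepsilon,\ \ \Phi<R\}.
$$
Below, the $O(\cdot)$ constants are independent of $\bar\tau$, $\tau$, $S$, and $\theta\in\Omega$. For small $\tau$, we have $s\le\|\theta\|\le2s$ on $\Omega$.

Let $\bar v_\pm$ be the projection of $v_S$ onto $\operatorname{span}\{u,w\}$ for $S$ in class $\pm$. These two vectors are linearly independent, because
$$
(u^\top v_S)(w^\top v_S)=-\|h_S\|^2c_S/(\lambda\gamma)
$$
has opposite signs on the two classes. Write the projection of $\theta$ as $x_+\bar v_++x_-\bar v_-$. The linear forms
$$
\ell_+(\theta)=\bar\tau\zeta(3\varepsilon)\,w^\top\theta-u^\top\theta,\qquad
\ell_-(\theta)=u^\top\theta-\bar\tau\zeta(1-3\varepsilon)\,w^\top\theta
$$
can then be written as $\ell_\pm=A_\pm x_\pm+D_\pm x_\mp$, with bounded coefficients. Set
$$
q=\sum_\pm\big(\tfrac16A_\pm x_\pm^3+\tfrac12D_\pm x_\pm^2x_\mp\big).
$$
For every $S$ in class $\pm$,
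$$
v_S^\top\nabla^2q(\theta)v_S=\partial_{x_\pm}^2q=\ell_\pm(\theta). \tag{3.2}
$$

**Step 2.** The rest of the proof uses only the following estimates on $\Omega$:
$$
\nabla f=H\theta+O(\tau^2s),\qquad\nabla^2f=H+\nabla^2q+O(\tau^2s),\qquad\alpha_S=1+O(\tau^2). \tag{3.3}
$$
Since $\nabla^2q=O(s)$ and $s<\tau^2$, first-order perturbation of a simple eigenvalue and (3.2) show that the smallest eigenvalue of $W_S(\theta)$ is
$$
\mu=\sigma+\ell_\pm(\theta)+O(\tau^2s).
$$
The other eigenvalues stay above $\sigma$ by a fixed margin. Call $S$ *active* if $\mu>\sigma$. For small $c_0$,
$$
\ell_+=\frac{\lambda B}\Delta\tau s\,(3\varepsilon-z+\delta_+),\qquad
\ell_-=\frac{\lambda B}\Delta\tau s\,(z-1+3\varepsilon+\delta_-),\qquad|\delta_\pm|\le\frac\varepsilon2,
$$
where $\delta_\pm$ account for the difference between $\tau$ and $\bar\tau$. Consequently, for small $\tau$:

- class $+$ is active when $z\le2\varepsilon$ and inactive when $z\ge4\varepsilon$;
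- class $-$ is active when $z\ge1-2\varepsilon$ and inactive when $z\le1-4\varepsilon$.

By the spectral gap, the part of (2.1) belonging to the other eigenvalues depends smoothly on the Hessian. Therefore
$$
\tilde H_S(\theta)=N_S+O(s)+\begin{cases}hh^\top/\mu&(S\text{ active}),\\0&(S\text{ inactive}),\end{cases}\qquad h=h_S+O(s). \tag{3.4}
$$

**Step 3.** Suppose that $S$ is inactive or that $\sigma>0$. Then $P_S=I-\tau N+O(\tau^2)$ for the corresponding $N\in\mathcal N$. By (2.2) and (3.3),
$$
\theta'/s=(1-\tau\lambda)w+\tau(1+\tau\gamma)\zeta(z)u+\tau(I-\tau H)y+\tau^2\lambda Nw+O(\tau^3).
$$
Dividing by the $w$-component and using (A1), we obtain
$$
\begin{aligned}
s'&=s\,(1-\tau\lambda+O(\tau^2)),\\
z'&=z+\tau\Delta(z-z_N)+O(\tau^2),\\
\|y'\|&\le(1-\tau\nu)\|y\|+\tau M+O(\tau^2).
\end{aligned}
$$
For inactive sets, $z_N=1$ in class $+$ and $z_N=0$ in class $-$. Activation subtracts $\|h_S\|^2c_S/(\sigma B)$ from these values. By (A4), active sets thus have $z_N<0$ in class $+$ and $z_N>1$ in class $-$.

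If $z\le2\varepsilon$, Step 2 now gives $z_N\le0$, so $z'>z$. If $z\ge1-2\varepsilon$, it gives $z_N\ge1$, so $z'<z$. Since $z'-z=O(\tau)$, we always have $\varepsilon<z'<1-\varepsilon$. Moreover,
$$
\Phi'\le(1-\tau\nu)\Phi+\tau\Big(\frac{\nu K}4+M+KM\Big)+O(\tau^2)\le(1-\tau\nu)\Phi+\tau\nu R<R.
$$

**Step 4.** Suppose that $S$ is active and $\sigma=0$. Then $0<\mu/\tau=O(s)$. By (3.4) and the Sherman–Morrison formula, with a matrix $P_0=I+O(\tau)$,
$$
P_S=P_0-\frac{P_0hh^\top P_0}{\mu/\tau+h^\top P_0h}=I-\hat h\hat h^\top+O(\tau),\qquad\hat h=\frac{h_S}{\|h_S\|}.
$$
Hence $(\theta'-\theta)/s=-\tau\lambda\{w-(\hat h^\top w)\hat h\}+O(\tau^2)$, which gives
$$
s'=s\big(1-\tau\lambda\{1-(\hat h^\top w)^2\}+O(\tau^2)\big),\quad z'=z+j_\pm+O(\tau),\quad\|y'\|\le\|y\|+\lambda+O(\tau).
$$
Here $(\hat h^\top w)^2<1$, because $c_S\ne0$.

In class $+$, we have $z<4\varepsilon$ and $0<j_+\le1-9\varepsilon$. Thus $\varepsilon<z'<1-\varepsilon$, and
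$$
(z+j_+-\tfrac12)^2-(z-\tfrac12)^2=j_+(2z-1+j_+)\le-\varepsilon j_+.
$$
Class $-$ is symmetric under $z\mapsto1-z$. In both cases, the choice of $K$ yields $\Phi'\le\Phi-\lambda+O(\tau)<R$.

After decreasing $c_0$ if necessary, Steps 3 and 4 give $0<s'\le(1-c_0\tau)s$ and $T_S(\Omega)\subset\Omega$ for every $S$. This proves (3.1). ∎

### 3.2. Result for N-RSAV

**Theorem 3.2.** *Suppose that one of the following holds:*

1. *$\sigma=0$ and $7\le m\le d-2$;*
2. *$\sigma=0$, $m=d-1$, and $d\ge14$;*
3. *$\sigma>0$ and $2\le m\le d-1$.*

*Then there are $L,c_0>0$ with the following property. For every sufficiently small $\bar\tau$, there is a smooth, coercive, admissible $f$ with smoothness constant $L$ and a nondegenerate saddle at the origin. For every $\tau\in[\bar\tau,(1+c_0)\bar\tau]$, the method with filter $\varphi_\sigma$ satisfies (3.1) on a nonempty open set of initial points, for every sequence of index sets.*

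*Proof.* It suffices to find $H$ satisfying (A1)–(A4). In each case, the constancy in (A3) follows from permutation symmetry.

**Proof of (1).** We first allow any $2\le m\le d-1$. Put
$$
k=d-m,\qquad t=\frac1{m+1},\qquad\omega=1+(m-1)t=2mt<2,
$$
and define
$$
H_0=m\operatorname{diag}(a)^2-aa^\top,\qquad a=(\sqrt t,1,\dots,1)^\top.
$$
Let $E$ be the plane with orthonormal basis $e_1$, $(e_2+\dots+e_d)/\sqrt{d-1}$. The matrix $H_0$ equals $mI$ on $E^\perp$, and on $E$ it is
$$
\begin{pmatrix}(m-1)t&-\sqrt{t(d-1)}\\-\sqrt{t(d-1)}&1-k\end{pmatrix}.
$$
This block has trace $\omega-k$ and determinant $-\omega k/2$. Its eigenvalues $-\gamma<0<\lambda$ therefore satisfy $\Delta=\sqrt{k^2+\omega^2}$ and $\lambda<\omega<m$. This proves (A1).

We next diagonalize $(H_0)_{SS}$. The vectors supported on $S\setminus\{1\}$ with zero sum have eigenvalue $m$. They lie in $E^\perp$ and do not contribute to $b_S$. The vector $v=\sum_{i\in S}e_i/a_i$ is a null vector of the submatrix, since
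$$
H_0v=-m\sum_{i\notin S}a_ie_i.
$$
If $1\notin S$, these vectors span the whole block. If $1\in S$, the remaining eigenvector is $p=(m-1)\sqrt t\,e_1-\sum_{i\in S\setminus\{1\}}e_i$, for which
$$
H_0p=\omega p+(m-1)(1-t)\sum_{i\notin S}e_i,\qquad\|p\|^2=(m-1)\omega.
$$
This proves (A2) with $\sigma=0$.

Write $\Sigma(x)=x_2+\dots+x_d$. Orient $(u,w)$ like the above basis of $E$. Computing the determinant of the projections of $x$ and $H_0x$ in both bases gives
$$
x_1\Sigma(H_0x)-(H_0x)_1\Sigma(x)=\Delta\sqrt{d-1}\,(u^\top x)(w^\top x).
$$
Thus, with $\Gamma=\lambda\gamma/(\Delta\sqrt{d-1})$,
$$
(u^\top H_0x)(w^\top H_0x)=-\Gamma\{x_1\Sigma(H_0x)-(H_0x)_1\Sigma(x)\}.
$$
Let class $+$ consist of the sets containing $1$. For $x=v$, the expression in braces is $-mk/\sqrt t$ in class $+$ and $m^2\sqrt t$ in class $-$. For $x=p$, it is $(m-1)^2\sqrt t(1-t)k$. Dividing by $\|H_0v\|^2$ and $\omega\|p\|^2$, respectively, we find
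$$
c_+=\frac\Gamma{m\sqrt t},\qquad c_-=-\frac{\Gamma\sqrt t}{k-1+t},\qquad b_+=-\frac{(m-1)k}4\,c_+,\qquad b_-=0.
$$
This proves (A3).

If $k\ge2$ and $m\ge7$, then $|c_-|<c_+$ and
$$
\frac{\Delta c_+}B=\frac{4\sqrt{k^2+\omega^2}}{(m-1)k}<\frac{4\sqrt2}{m-1}<1.
$$
Hence $H=H_0$ satisfies (A4).

**Proof of (2).** Split the coordinates into two blocks of sizes $n_1=\lfloor d/2\rfloor$ and $n_2=\lceil d/2\rceil$. Let $A$ have zero diagonal, off-diagonal entries $-1$ within each block, and entries $-3$ between the blocks. We take $H=A^{-1}$.

Let $E$ now be the plane of vectors that are constant on each block. On $E^\perp$, we have $A=I$. In the basis of normalized block indicators,
$$
(A-I)|_E=-\begin{pmatrix}n_1&3\sqrt{n_1n_2}\\3\sqrt{n_1n_2}&n_2\end{pmatrix}.
$$
Thus $A|_E$ has eigenvalues $1/\lambda>1$ and $-1/\gamma<0$. Condition (A1) follows, and
$$
\Delta=\frac{\sqrt{d^2+32n_1n_2}}{8n_1n_2+d-1}\le\frac3{2d}\le\frac3{28}.
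$$

Let $S$ omit an index $i$ in block $l$. Since $A_{ii}=0$, the vector $Ae_i$ is supported on $S$ and is a null vector of $H_{SS}$. By interlacing, the other eigenvalues of $H_{SS}$ are at least $\lambda$. This proves (A2).

Moreover, $h_S$ is parallel to $e_i$, so $c_S=u_iw_i\ne0$. This number depends only on $l$, and we denote it by $c_l$. Orthogonality of $u$ and $w$ gives $n_1c_1+n_2c_2=0$. The two blocks therefore define the two classes.

Put $X=[e_i,\ Ae_i]$ and $g_r=(A^r)_{ii}$. Then
$$
N_S=H-X(X^\top AX)^{-1}X^\top,\qquad X^\top AX=\begin{pmatrix}0&g_2\\g_2&g_3\end{pmatrix}.
$$
Indeed, both sides of the first identity agree with $H$ on $\ker X^\top$, which is the range of $H_{SS}$. Both vanish on the complementary subspace spanned by the columns of $AX$. Since $g_1=0$, it follows that
$$
b_S=\frac{c_S}{g_2^2}\{g_3+(\gamma^{-1}-\lambda^{-1})g_2\}
=\frac{c_S}{g_2^2}\,e_i^\top A(A-\lambda^{-1}I)(A+\gamma^{-1}I)e_i.
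$$
The matrix in the last expression vanishes on $E$ and equals $-8n_1n_2I$ on $E^\perp$. Its $i$th diagonal entry is therefore $-8n_1n_2(1-1/n_l)$. Since $g_2=n_l-1+9(d-n_l)$,
$$
b_S=-\frac{8x_l}{(9+x_l)^2}\,c_S,\qquad x_l=\frac{n_l-1}{d-n_l}\in\Big[\frac34,1\Big].
$$
The fraction $8x_l/(9+x_l)^2$ exceeds $1/16$, and $n_1/n_2\ge7/8$. Consequently,
$$
B>\frac{|c_1|+|c_2|}{16}\ge\frac{15}{128}\max_l|c_l|>\Delta\max_l|c_l|.
$$
This proves (A3) and (A4).

**Proof of (3).** Take $H=\rho H_0+\sigma I$, with $H_0$ from part (1). Conditions (A1) and (A2) hold for large $\rho$, with the same eigenvectors as before. As $\rho\to\infty$, the quantities $c_S$, $\|h_S\|^2/\rho^2$, and $B/\rho$ converge to their nonzero counterparts for $H_0$. Hence (A3) and (A4) hold for large $\rho$. ∎

### 3.3. Remarks

Part (1) includes the pairs $(m,d)=(15,400)$ and $(30,3441)$ used in [15]. Since the index sets are arbitrary, they may be chosen by pivoting, by importance sampling, or with full knowledge of $f$. The constants of the completions are uniform, so small $\tau$ also satisfies the step size condition of [15, §4]. There is no conflict with the convergence to minimizers proved there, which assumes the Polyak–Łojasiewicz condition.

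The trap persists approximately under perturbation. Add to $f$ a smooth function whose value, gradient, and Hessian are bounded by $\beta\le1/2$. Estimates (3.3) remain valid at the points of $\Omega$ with $s\ge\beta/\tau^2$. Thus, for small $\bar\tau$ independent of the perturbation, every orbit from the same set $\Omega$ comes within distance $2\beta/\tau^2$ of the origin.

## 4. One objective for all small step sizes

The objective in Theorem 3.2 depends on the step size, and the case $\sigma=0$ excludes small ranks. Both restrictions disappear if we allow a line of saddles and ask for attraction with high probability.

Let $1\le m\le d-2$ and write $\theta=(x,z,y,\hat\theta)$, where $\hat\theta\in\mathbb R^{d-3}$. Put
$$
\pi=\binom{d-3}{m-1}\Big/\binom dm,\qquad\beta=3/\pi.
$$
Thus $\pi>0$ is the probability that $S$ contains the coordinate $y$ but neither $x$ nor $z$.

**Theorem 4.1.** *Let $f$ be the completion of*
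$$
\tfrac12(1+y)x^2-\tfrac12(1+\beta y-y^2)z^2+\tfrac12\|\hat\theta\|^2.
$$
*For every $0<\tau\le\min\{1/\beta,2\eta/L\}$ and every $\varepsilon\in(0,1)$, there is a nonempty open set of initial points from each of which N-RSAV converges to a strict saddle with probability at least $1-\varepsilon$.*

*Proof.* Step 1 computes the preconditioner, Step 2 estimates one iteration, and Step 3 applies a supermartingale argument.

For $x,z>0$, put $\zeta=z/x$ and $X=x+\zeta+\|\hat\theta\|$. We work in the region $X+|y|<\delta$. The step size is fixed, and $o(1)$ denotes a quantity that tends to zero uniformly on this region as $\delta\to0$.

**Step 1.** Put $D=1+\beta y-y^2$ and $J=\beta-2y$. The Hessian is block diagonal, with the identity in the $\hat\theta$ block. The operator (2.1) has the same block structure. In the first three coordinates, the gradient and Hessian are
$$
g=\begin{pmatrix}(1+y)x\\-Dz\\(x^2-Jz^2)/2\end{pmatrix},\qquad
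H=\begin{pmatrix}1+y&0&x\\0&-D&-Jz\\x&-Jz&z^2\end{pmatrix}.
$$
Let $U=S\cap\{x,z,y\}$. The submatrix $H_{UU}$ has at most one positive eigenvalue $\mu$. We list the cases, with an unnormalized eigenvector $v$.

- If $U=\emptyset$ or $U=\{z\}$, there is no positive eigenvalue.
- If $x\in U$, there is an eigenvalue $\mu=1+o(1)$. The eigenvector equations give $v=(1,O(xz),O(x))$ and $Hv=(\mu,O(xz),O(x))$. The other eigenvalues are negative. This is immediate if $y\notin U$. If $y\in U$, it follows because the Schur complement in the $y$ entry is at most $z^2-x^2/(1+y)+J^2z^2/D<0$.
- If $U=\{z,y\}$, the determinant is $-(D+J^2)z^2$. Hence $0<\mu=O(z^2)$, $v=(0,O(z),1)$, and $Hv=(x,O(z^3),O(z^2))$.
- If $U=\{y\}$, then $\mu=z^2$, $v=(0,0,1)$, and $Hv=(x,-Jz,z^2)$.

Let $\iota=1$ if $U=\{y\}$, and $\iota=0$ otherwise. By the Sherman–Morrison formula, the first block of $P_S$ always has the form
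$$
I-\chi\frac{hh^\top}{\|h\|^2},\qquad h=\big(1,\ -(\beta\iota+o(1))\zeta,\ O(x)\big)^\top.
$$
Here $\chi=0$ in the first case. Otherwise,
$$
\chi=\frac{\tau\|Hv\|^2}{\mu\|v\|^2+\tau\|Hv\|^2}\in[0,1].
$$
In particular, $\chi=\tau/(1+\tau)+o(1)$ if $x\in U$, and $\chi=1+o(1)$ if $\iota=1$.

**Step 2.** We have $h^\top g/\|h\|^2=x(1+o(1))$ and $\alpha_S=1+o(1)$. Therefore
$$
\begin{aligned}
x'&=x\{1-\tau(1-\chi)+o(1)\},&\qquad z'&=z\{1+\tau-\tau\beta\iota+o(1)\},\\
y'&=y+O(x^2),&\|\hat\theta'\|&\le\{(1+\tau)^{-1}+o(1)\}\|\hat\theta\|.
\end{aligned}
$$
Since $\tau\le1/\beta\le1/3$, both $x'$ and $z'$ are positive for small $\delta$. Using $\beta\,\mathbb E\iota=3$ and $\mathbb P(x\in U)=m/d$, we obtain
$$
\mathbb E\zeta'\le\Big(\frac{1-2\tau}{1-\tau}+o(1)\Big)\zeta,\qquad
\mathbb Ex'\le\Big(1-\frac md\,\frac\tau{1+\tau}+o(1)\Big)x.
$$
Put $c=m\tau/(2d)$. We can now fix $\delta$ so small that $D>0$ throughout the region and
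$$
\mathbb EX'\le(1-c)X,\qquad|y'-y|\le cX. \tag{4.1}
$$

**Step 3.** Start in the open set where $x,z>0$ and $X+|y|<\varepsilon\delta$. Let $n_*$ be the first time at which $X_n+|y_n|\ge\delta$. By (4.1), the process $X_n+|y_n|$, stopped at $n_*$, is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(n_*<\infty)\le\varepsilon$.

Moreover, $\mathbb E[X_n\mathbf 1_{\{n<n_*\}}]\le(1-c)^nX_0$. Almost surely on $\{n_*=\infty\}$, we therefore have $\sum_nX_n<\infty$. By (4.1), $\theta_n$ then converges to a point $(0,0,y_\infty,0)$. This point is stationary, and its Hessian has the eigenvalue $-D<0$, after a further decrease of $\delta$ if necessary. ∎

## 5. Avoidance analysis

### 5.1. Result for a general filter

Call a strict saddle *regular* if every map $\theta\mapsto\tilde H_S(\theta)$ is Lipschitz continuous near it.

The linearizations of the maps $T_S$ need not share an invariant splitting. We instead use an indefinite quadratic form that they all expand, a classical device in hyperbolic dynamics [8]. The passage from local to global avoidance, including the use of generic step sizes, follows [7, 10].

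**Theorem 5.1.** *Let $f$ be admissible, and let the filter be $\varphi_\sigma$ or any nonnegative Lipschitz function. For all but countably many $\tau\in(0,2\eta/L]$, and for every fixed sequence $(S_n)$, the initial points whose orbits converge to a regular strict saddle form a set of measure zero.*

*Proof.* Step 1 treats orbits that stay near one saddle. Step 2 shows that preimages of null sets are null. Step 3 combines these facts.

**Step 1.** Let $\theta_*$ be a regular strict saddle, with Hessian $H$. Put $M_S=\tau P_S(\theta_*)$, so that $0\prec M_S\preceq\tau I$. Consider two points in a closed ball $\mathcal B$ centered at $\theta_*$, with difference $v$, and put $g=Hv$. Since $\alpha_SP_S$ is Lipschitz near $\theta_*$ and $\nabla f(\theta_*)=0$, their images under $T_S$ have difference
$$
v'=v-M_Sg+o(1)\|v\|, \tag{5.1}
$$
where $o(1)$ tends to zero with the radius of $\mathcal B$. As $\tau L<2$, there is $c>0$ such that, for every $S$,
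$$
(v-M_Sg)^\top H(v-M_Sg)\le v^\top Hv-(2-\tau L)g^\top M_Sg\le v^\top Hv-3c\|g\|^2.
$$

Let $\gamma$ be the smallest modulus of a negative eigenvalue of $H$. Then $-v^\top Hv\le\|g\|^2/\gamma$. For $0<\varepsilon<\sqrt\gamma$, define
$$
\Psi(v)=-v^\top Hv-\varepsilon^2\|v\|^2.
$$
Suppose that $\Psi(v)>0$. Then $\varepsilon\|v\|\le\|g\|/\sqrt\gamma$, and hence
$$
\varepsilon^2\big(\|v-M_Sg\|^2-\|v\|^2\big)\le\big(2\varepsilon\tau/\sqrt\gamma+\varepsilon^2\tau^2\big)\|g\|^2.
$$
Fix $\varepsilon$ so that the right-hand side is at most $c\|g\|^2$. Then choose $\mathcal B$ so small that the remainder in (5.1) changes $\Psi$ by at most $c\|g\|^2$. We obtain
$$
\Psi(v')\ge\Psi(v)+c\|g\|^2\ge(1+c\gamma)\Psi(v).
$$

Two orbits with the same samples and an initial difference satisfying $\Psi>0$ therefore cannot both remain in $\mathcal B$. For a fixed sequence of samples, the points whose orbits remain in $\mathcal B$ form a closed set. It meets each line parallel to an eigenvector for $-\gamma$ at most once. By Fubini's theorem, it is null.

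**Step 2.** First let $\varphi$ be Lipschitz. If $A$ and $B$ are symmetric, with orthonormal eigenpairs $(\mu_i,a_i)$ and $(\nu_j,b_j)$, then
$$
\|\varphi(A)-\varphi(B)\|_F^2=\sum_{i,j}|\varphi(\mu_i)-\varphi(\nu_j)|^2(a_i^\top b_j)^2\le\operatorname{Lip}(\varphi)^2\|A-B\|_F^2, \tag{5.2}
$$
where $\|\cdot\|_F$ is the Frobenius norm. Thus $\tilde H_S$ is locally Lipschitz. By Rademacher's theorem, it is differentiable outside a null set that does not depend on $\tau$.

At each point of differentiability, (2.2) shows that $\det DT_S(\theta)$ is a rational function of $\tau$. It equals $1$ at $\tau=0$, and its degree is at most a number $N$ depending only on $d$. Each such point therefore belongs to at most $N$ of the sets
$$
Z_\tau=\{\theta:\det DT_S(\theta)=0\}.
$$
Within any ball, the measures of these sets sum to at most $N$ times its volume. Hence only countably many $Z_\tau$ have positive measure.

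For the other step sizes and any Borel null set $\mathcal Z$, the area formula for locally Lipschitz maps [5] gives
$$
\int_{T_S^{-1}(\mathcal Z)}|\det DT_S(\theta)|\,d\theta=\int_{\mathcal Z}\#T_S^{-1}(\phi)\,d\phi=0.
$$
Thus $T_S^{-1}(\mathcal Z)$ is null.

For the filter $\varphi_\sigma$, let $\varphi^{(j)}$ be the Lipschitz filter that agrees with it outside $(\sigma,\sigma+1/j)$ and is affine on this interval. At each $\theta$, the map $T_S$ agrees with the corresponding map $T_S^{(j)}$ for large $j$. Hence $T_S^{-1}(\mathcal Z)\subset\bigcup_j(T_S^{(j)})^{-1}(\mathcal Z)$. The same conclusion follows, for all $S$, outside one countable set of step sizes.

**Step 3.** The interiors of countably many balls from Step 1 cover the regular strict saddles. An orbit converging to such a saddle remains in one of these balls from some time $n$ onward. For each ball and each $n$, Step 1 confines $\theta_n$ to a null set, and Step 2 then confines $\theta_0$ to a null set. The countable union of these sets is null. ∎

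The union in Step 3 is jointly measurable in the initial point and the samples. Hence, if $\theta_0$ has a density and is independent of the samples, convergence to a regular strict saddle has probability zero.

### 5.2. Results for N-RSAV and a modified filter

For N-RSAV, a strict saddle is regular whenever all $m\times m$ principal minors of its Hessian are nonzero. The singular blocks in our examples are therefore necessary.

We say that a method *avoids strict saddles* if the following holds for every admissible $f$ and almost every $\tau\in(0,2\eta/L]$: from any initial distribution with a density, it converges to a strict saddle with probability zero.

**Corollary 5.2.** *Let $d\ge14$. Then N-RSAV avoids strict saddles if and only if $m=d$.*

*Proof.* If $m=d$, then $\tilde H_S$ is obtained by applying $\mu\mapsto\max\{\mu,0\}$ to the Hessian. By (5.2), every strict saddle is regular, and Theorem 5.1 applies. If $m\le d-2$, avoidance fails by Theorem 4.1. If $m=d-1$, it fails on an interval of step sizes by Theorem 3.2(2). ∎

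To recover avoidance at low rank, choose $\sigma>0$ and use the filter
$$
\psi_\sigma(\mu)=\frac{\max\{\mu,0\}}{\max\{\mu,\sigma\}^2}.
$$
It agrees with $\varphi_0$ outside $(0,\sigma)$. If $W_S=U\Lambda U^\top$, the low-rank factor used in [15] becomes $V_SU\psi_\sigma(\Lambda)^{1/2}$. The Hessian-vector products and the Woodbury solve cost the same as before.

**Corollary 5.3.** *For every $1\le m\le d$ and $\sigma>0$, the method with filter $\psi_\sigma$ avoids strict saddles. Moreover, $0\preceq\tilde H_S\preceq(L^2/\sigma)I$.*

*Proof.* The filter is Lipschitz, so every strict saddle is regular by (5.2), and Theorem 5.1 applies. The bound follows from $0\le\psi_\sigma\le1/\sigma$ and $\|V_S\|\le L$. ∎

In particular, the modified dissipation law is preserved, and the convergence theorem for bounded operators in [15, §4.1] applies without convexity.

## 6. Conclusion

Eigenvalue truncation can make N-RSAV converge to a strict saddle from an open set. This can happen at a nondegenerate saddle, at a linear rate, and for every choice of columns. Discarding negative curvature is not enough to cause it, since the full-rank method and the filter $\psi_\sigma$ also discard negative curvature and avoid saddles. The failure comes from the irregular behavior of the truncated inverse at its threshold, and changing one scalar function removes it.

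Some cases remain open. For the original filter, we have not decided the case $m=d-1$ with $d\le13$, or whether nondegenerate saddles can attract open sets when $m\le6$ and $m<d$. Our examples are constructed, and we do not claim that they describe typical training losses. Finally, the avoidance results assume $\tau L\le2\eta$ and give no bound on the escape time, which can be very long even for gradient descent [6].
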